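# Consensus of Open Multi-Agent Systems of Unbounded Size: A Sharp Test in Terms of Arrival Times and Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open multi-agent system that may keep growing is a multi-dimensional switched system with infinitely many modes and no common decay rate. We determine when such a system is certain to reach consensus. The agents are diffusively coupled integrators or oscillators, the graphs are undirected or weight-balanced, and newcomers start in the convex hull of the current states. Departures and rewiring are arbitrary. Let $\bar R(t)$ bound the effective resistance of the graph, let $t_n$ be the arrival time of the $n$-th agent, and put $\kappa_n=n/\big(4\int_0^{t_n}dt/\bar R(t)\big)$. If $\kappa_n$ is nondecreasing up to a bounded error, then every such network reaches consensus if and only if

$$\sum_n \frac{(1+\kappa_n)e^{-\kappa_n}}{n}=\infty .$$

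At a constant arrival rate $\lambda$, the critical resistance is $(4/\lambda)(\ln\ln t+2\ln\ln\ln t)$, and both constants are sharp already for unweighted undirected graphs. Under a constant bound $\bar R$, consensus holds at every arrival rate. For $\lambda\bar R\ge4$, the worst-case disagreement then decays like a power of $t$ whose exponent is within absolute constant factors of $\lambda\bar Re^{-\lambda\bar R/4}$. All the positive results follow from one dimension-free dissipation inequality.

**Summary of main acronyms**

| Acronym | Meaning |
|---|---|
| $M^3D$ | Multi-mode multi-dimensional |
| MAS | Multi-agent system |
| ADT | Average dwell time |

## 1 Introduction

In an open MAS, agents arrive and leave while the protocol is running. Xue, Tang, Ren and Qian [1] modelled such a network as an $M^3D$ system, that is, a switched system whose modes have different dimensions. They proved asymptotic and practical consensus under transition-dependent ADT conditions. They also explained when this point of view is indispensable: a network of known capacity can be padded to a fixed dimension, but one whose size keeps increasing cannot [1, Remarks 1 and 7]. Their theorems, however, assume finitely many modes and hence a bounded size. The required dwell time grows as the decay rates of the modes shrink, so the conditions do not pass to the limit of unbounded size.

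Other work on open networks leaves the same gap. Hendrickx and Martin [2] analyse arrivals and departures under all-to-all gossip. Franceschelli and Frasca [3] and Deplano et al. [4] allow unbounded size, but their general stability theorems assume a uniform contraction factor and bound a root-mean-square error. Recent results for signed digraphs [5] and for dimension-varying systems [6] again rely on dwell times. Agreement under adversarial churn has also been studied for specially designed algorithms on expanders [7].

For a fixed set of agents much more is known. Consensus follows from weak connectivity conditions [8, 9]. The mixing time of a time-varying reversible chain with a fixed stationary distribution can be bounded through the hitting times of its individual graphs [10]; see also [11]. Effective resistance appears in bounds for averaging on a fixed graph with arriving loads [12]. Relabelling the vertices can make degree-normalized averaging exponentially slow [13, 14], although this cannot happen for the symmetric unit-weight protocol on connected graphs with a fixed set of agents.

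Openness creates an obstruction that these results do not cover. A newcomer that copies an existing state adds no error. Nevertheless, a stream of such newcomers can shield the extreme agents, because each absorbs some influence from the rest of the network and later leaves. The question is how much connectivity is needed to overcome a given stream of arrivals. We are not aware of an earlier necessary and sufficient answer. The contributions are as follows.

1. For balanced digraphs and newcomers in the convex hull, we prove an inequality that bounds an integral of the disagreement by its values at the arrival times (Theorem 1). It involves no dwell time, spectral gap or bound on the size.
2. For integrator or oscillator agents and summable initialization errors, we obtain a series test for guaranteed consensus (Theorem 2). It is necessary and sufficient when $\kappa_n$ is nondecreasing up to a bounded error. Theorem 3 derives the threshold and the decay exponent stated in the abstract, with counterexamples that use 0–1 adjacency matrices and a fixed gain, as in [1].
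3. For bounded size and resistance, we prove exponential and practical consensus under every ADT, provided that the agents' own growth rate is below an explicit margin (Theorem 4). The margin contains the factor $e^{-\lambda\bar R/4}$. Under Poisson replacements that are slow relative to the edge weights, a slowdown with nearly this exponent occurs on every undirected graph, if agents may change positions (Theorem 5).

Section 2 describes the model. Section 3 proves the dissipation inequality and the series test. Section 4 applies them to constant arrival rates and gives examples, and Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm or its induced norm, and functions of time are right-continuous. Throughout,

$$f(x)=(1+x)e^{-x},\qquad x\ge0 .$$

This function is decreasing, and $f(x+y)\ge e^{-y}f(x)$ for $y\ge0$. By the *comparison principle* we mean that, for a linear differential system with nonnegative off-diagonal coefficients, a supersolution that starts above a solution stays above it.

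## 2 System formulation and preliminaries

### 2.1 System dynamics

Let $\mathcal V(t)$ be the finite set of agents present at time $t\ge0$, with $N(t)=|\mathcal V(t)|\ge2$. Agent $i$ has a state $\xi_i\in\mathbb R^d$ governed by

$$\dot\xi_i=S\xi_i-\sum_{j\in\mathcal V(t)}a_{ij}(t)(\xi_i-\xi_j). \tag{1}$$

The weights $a_{ij}\ge0$ define a digraph $\mathcal G(t)$ with Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The agent set and the weights are constant between switching instants, and every bounded interval contains finitely many such instants. For weights in $\{0,\varrho\}$ this is the agent model of [1], now with infinitely many possible modes.

Except in the last example, every digraph is *balanced*: $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Undirected graphs are a special case. Disconnected graphs are allowed.

### 2.2 State transitions at switching instants

At a switching instant, any agents may leave, new agents may arrive, and the weights may change arbitrarily. Agents that stay keep their states.

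We number the agents in order of arrival, giving a returning agent a new number. Agent $n$ arrives at time $t_n$, with $t_n=0$ for the initial agents. We assume that infinitely many agents arrive, and we write

$$P(t)=\#\{n:t_n\le t\}.$$

A newcomer starts at

$$\xi_n(t_n)=\sum_{j\in\mathcal V(t_n^-)}b_{nj}\,\xi_j(t_n^-)+\Phi_n,\qquad b_{nj}\ge0,\quad\sum_jb_{nj}=1, \tag{2}$$

where $\Phi_n$ is an impulse. A *network* is any evolution obeying (1) and (2). It is *scalar* if $d=1$, $S=0$ and there are no impulses. We then write $x_i$ for $\xi_i$.

Two reductions will be used. First, in the absence of impulses, any linear functional of $e^{-St}\xi_i(t)$ defines a scalar network. Second, once the coefficients $b_{nj}$ of a given evolution are frozen, the states depend linearly on the initial state and the impulses. The response to $\Phi_n$ is an impulse-free evolution that starts at $t_n$, with agent $n$ at $\Phi_n$ and all other agents at $0$.

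Theorems 2 and 3 use the following assumption, which covers integrators and harmonic oscillators.

**Assumption 1.** $\sup_{t\in\mathbb R}\|e^{St}\|<\infty$, and only networks with $\sum_n\|\Phi_n\|<\infty$ are considered.

### 2.3 Related concepts

**Definition 1.** The *disagreement* is $D(t)=\max_{i,j\in\mathcal V(t)}\|\xi_i(t)-\xi_j(t)\|$. The network *reaches consensus* if $D(t)\to0$.

In a scalar network, the intervals $I(t)=[\min_ix_i(t),\max_ix_i(t)]$ are nested, so $D$ is nonincreasing.

**Definition 2.** For a balanced digraph $\mathcal G$ and a real vector $x$, the *flux through level $s$* is $q_x(s)=\sum_{i:x_i>s}(Lx)_i$. The *resistance* of $\mathcal G$ is

$$R(\mathcal G)=\sup_x\int_{\min x}^{\max x}\frac{ds}{q_x(s)} .$$

For undirected graphs this is the usual electrical quantity, with the weights as conductances. We use Dirichlet's and Thomson's principles [15, Ch. 2]. The first says that $\sum_{\{i,j\}}a_{ij}(h_i-h_j)^2\ge(h_u-h_v)^2/R_{\rm eff}(u,v)$ for every vector $h$. The second says that $R_{\rm eff}(u,v)$ is the least energy $\sum_eJ_e^2/a_e$ of a unit flow $J$ from $u$ to $v$.

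**Lemma 1.** *Let $\mathcal G$ be a balanced digraph with $N$ vertices.*

*(i) $q_x\ge0$, and $R(\mathcal G)=\infty$ if $\mathcal G$ is disconnected.*

*(ii) If $\mathcal G$ is strongly connected and its nonzero weights are at least $\varrho$, then $R(\mathcal G)\le(N-1)/\varrho$.*

*(iii) If $\mathcal G$ is undirected and connected, then $R(\mathcal G)=\max_{u,v}R_{\rm eff}(u,v)$.*

**Proof of Lemma 1.** Put $z_i=\max(x_i-s,0)$. Balance gives $\sum_i(Lz)_i=0$. Subtracting this sum from $q_x(s)$ yields

$$q_x(s)=\sum_{x_i>s\ge x_j}a_{ij}(s-x_j)+\sum_{x_j>s\ge x_i}a_{ij}(x_j-s)\ge0 . \tag{3}$$

The indicator of a connected component has zero flux, which proves (i).

In case (ii), both sums in (3) contain an edge. Hence $q_x(s)$ is at least $\varrho$ times the length of the gap between consecutive entries of $x$ that contains $s$. Each of the at most $N-1$ gaps contributes at most $1/\varrho$ to the integral.

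In case (iii), (3) becomes $q_x(s)=\sum_{x_i>s\ge x_j}a_{ij}(x_i-x_j)$. Let $h_i=\int_{\min x}^{x_i}ds/q_x(s)$ and $\rho=\max_ih_i$. The Cauchy–Schwarz inequality on each edge gives

$$\sum_{x_i>x_j}a_{ij}(h_i-h_j)^2\le\sum_{x_i>x_j}a_{ij}(x_i-x_j)\int_{x_j}^{x_i}\frac{ds}{q_x(s)^2}=\rho .$$

By Dirichlet's principle, $\rho\le\max R_{\rm eff}$. Conversely, if $x$ is the potential of a unit current between $u$ and $v$, then $q_x=1$ on an interval of length $R_{\rm eff}(u,v)$. ∎

**Definition 3.** A *schedule* consists of arrival times $0=t_1=t_2\le t_3\le\cdots\to\infty$ and a piecewise constant function $\bar R:[0,\infty)\to(0,\infty]$. Its *accumulated conductance* and its *loads* are

$$C(t)=\int_0^t\frac{d\tau}{\bar R(\tau)},\qquad\kappa_n=\frac{n}{4C(t_n)} .$$

A network *conforms* to the schedule if it has these arrival times and $R(\mathcal G(t))\le\bar R(t)$ for all $t$.

**Remark 1.** A schedule does not restrict the departures, the size or the frequency of rewiring. A disconnected period, of any length, simply adds nothing to $C$.

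## 3 Consensus analysis of open MASs of unbounded size

### 3.1 A dimension-free dissipation inequality

**Theorem 1.** *Let $M>1$ and $p=2/f(M)$. Every scalar network that conforms to a schedule satisfies, for all $s\le t$,*

$$4(M-1)\int_s^tD(\tau)^p\,dC(\tau)\le N(s)D(s)^p+\sum_{s<t_n<t}D(t_n)^p . \tag{4}$$

**Proof of Theorem 1.** For $u\in[-1,1]$ define

$$\psi(u)=1+v-\ln v,\qquad v=1-(1-e^{-M})|u|\in[e^{-M},1].$$

Then $\psi$ is $C^2$, with $\psi''=(1-e^{-M})^2/v^2$. Consequently

$$0<\psi\le\psi_1:=1+M+e^{-M},\qquad\int_{-1}^1\sqrt{\psi''}\,du=2M .$$

Since $v(1-\ln v)$ increases on $(0,1]$, we also have

$$\frac{|\psi'|}{\psi}\le\frac1{v(1-\ln v)}\le\frac{e^M}{1+M}=\frac p2 . \tag{5}$$

For an interval $I=[\alpha,\beta]$ and $x\in I$, put

$$F(x,I)=|I|^p\,\psi\Big(\frac{2x-\alpha-\beta}{|I|}\Big),$$

with $F=0$ if $|I|=0$. We claim that

$$x\in I'\subseteq I\quad\Longrightarrow\quad F(x,I')\le F(x,I). \tag{6}$$

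To see this, let $\delta=|I'|/|I|>0$, and let $u,u'$ be the two arguments of $\psi$. Then $u=u_0+\delta u'$ with $|u_0|\le1-\delta$, so

$$|u-u'|\le2(1-\delta)\le2\ln(1/\delta).$$

By (5), $\psi(u')\le\delta^{-p}\psi(u)$, which is (6).

Now consider

$$V(t)=\sum_{i\in\mathcal V(t)}F(x_i(t),I(t)),\qquad0\le V(t)\le\psi_1N(t)D(t)^p .$$

Once $D$ vanishes, both $D$ and $V$ stay zero, so suppose that $D>0$.

Between switching instants $V$ is continuous. By (6) and the nesting of the intervals, its upper right derivative is at most the derivative obtained by freezing $I(t)$. Let primes denote derivatives of $F$ in $x$. Since $\sum_i(Lx)_i=0$, that derivative is

$$-\sum_iF'(x_i)(Lx)_i=-\int_IF''(y)\,q_x(y)\,dy\le-\frac{\big(\int_I\sqrt{F''}\big)^2}{R(\mathcal G(t))}\le-\frac{4M^2D^p}{\bar R(t)} .$$

The first inequality follows from Definition 2 and the Cauchy–Schwarz inequality. When the resistance is infinite, it follows from $q_x\ge0$.

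At a switching instant, $I(t)\subseteq I(t^-)$. By (6), the terms of the remaining agents do not increase. Departures remove nonnegative terms, and newcomer $n$ adds at most $\psi_1D(t_n)^p$. Integrating over $[s,t)$ gives

$$4M^2\int_s^tD^p\,dC\le\psi_1\Big(N(s)D(s)^p+\sum_{s<t_n<t}D(t_n)^p\Big).$$

Finally, $(M-1)\psi_1=M^2-1+(M-1)e^{-M}\le M^2$. ∎

**Remark 2.** One function $V$ serves all modes and all dimensions. An arrival changes it additively, whereas the multiple Lyapunov functions of [1] are multiplied by a jump factor. In units of $D^p$, a newcomer brings about $M$, and a unit of conductance removes $4M^2$. This is the origin of the constant 4.

The logarithmic test function goes back to Nash [16] and Moser [17]. Estimating fluxes level by level is familiar from symmetrization [18]. Sums over time of powers of distances between agents were introduced for closed systems by Chazelle [19].

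We will use the following form of summation by parts. Let $g\ge0$ be nonincreasing on an interval, and let two measures satisfy $\nu_1(J)\le\nu_2(J)$ for every initial subinterval $J$. Then

$$\int g\,d\nu_1\le\int g\,d\nu_2, \tag{7}$$

because every set $\{g>y\}$ is an initial subinterval.

**Lemma 2.** *Let $\mu>0$ and $p=2/f(\mu+2)$. If $P\le4\mu C$ on $[s,t)$, then every conforming scalar network satisfies*

$$C(t)D(t)^p\le(\mu+1)\,C(s)D(s)^p .$$

**Proof of Lemma 2.** Assume $s<t$, and put $g=D^p$ and $Y=\int_s^tg\,dC$. Theorem 1 with $M=\mu+2$, followed by (7), gives

$$4(\mu+1)Y\le P(s)g(s)+\sum_{s<t_n<t}g(t_n)\le4\mu\big(C(s)g(s)+Y\big).$$

Thus $Y\le\mu C(s)g(s)$. Since $g$ is nonincreasing, $C(t)g(t)\le C(s)g(s)+Y$. ∎

### 3.2 Networks that delay consensus

The converse results use a layered graph. Arrange $2k+2$ groups of agents in a row,

$$X_0,\ X_1,\dots,X_k,\ X_k',\dots,X_1',\ X_0' .$$

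The end groups $X_0$ and $X_0'$ are *reservoirs*. The others are *layers* of $m$ agents each. Consecutive groups are completely joined by undirected edges of a common weight $a(t)$, and there are no other edges.

Fix $M>0$ and put $\theta=M/k$. With integrals taken from the start of the procedure below, define

$$R_*(t)=\frac{2k+9m}{m^2a(t)},\qquad c(t)=\int\frac{dt}{R_*},\qquad\sigma(t)=\int ma\,dt=\frac{2k+9m}{m}\,c(t).$$

**Procedure 1.** Initially there are only the two reservoirs, and the agents within each have a common state.

*Step 1.* Fill $X_1,\dots,X_k$ with agents from $X_0$, and fill $X_1',\dots,X_k'$ from $X_0'$.

*Step 2.* Send newcomers to the two reservoirs alternately. Each copies the state of its reservoir.

*Step 3.* Whenever $\sigma$ has advanced by $\theta/(2\cosh\theta-2)$, perform a shift. The layer $X_k$ departs, each $X_i$ with $1\le i<k$ becomes $X_{i+1}$, and $m$ agents from $X_0$ form the new $X_1$. Do the same on the primed side.

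*Step 4.* At the end, all layers depart. The next run begins at the same instant.

**Lemma 3.** *Let $k\ge10m(1+M)^2$. By time $t$, Procedure 1 calls for at most*

$$km+\big(2M+\tfrac14\big)c(t) \tag{8}$$

*agents from each reservoir. If both reservoirs always contain at least $r\ge m$ agents, then $R(\mathcal G(t))\le R_*(t)$, and the difference between the two reservoir states is at least*

$$1-\frac{14f(M)\,c(t)}{r} \tag{9}$$

*times its initial value.*

**Proof of Lemma 3.** The hypothesis gives $m\theta\le1/40$, $M\theta\le1/10$ and $m\le k/10$. The shifts therefore use at most

$$m\sigma\,\frac{2\cosh\theta-2}{\theta}\le(2M+9m\theta)\Big(1+\frac{\theta^2}{10}\Big)c\le\big(2M+\tfrac14\big)c$$

agents on each side. This proves (8).

For the resistance, consider two vertices whose groups are at least two steps apart. Route a unit flow uniformly through each layer between them. Its energy is at most $2/(am)+(2k-1)/(am^2)$. Two vertices in the same or adjacent groups can be joined by a flow with at most three uniform stages, each of energy at most $1/(am)$. That flow has energy at most $9/(am)$. Thomson's principle and Lemma 1 give $R\le R_*$.

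For (9), normalize the initial reservoir states to $0$ and $1$. All states then remain in $[0,1]$. By symmetry, the agents of $X_i$ share a state $y_i$. Let $y_{k+1}$ be the state of $X_k'$. With derivatives taken in $\sigma$,

$$y_0'=y_1-y_0,\qquad y_1'=\frac{|X_0|}{m}(y_0-y_1)+y_2-y_1,$$

$$y_i'=y_{i-1}-2y_i+y_{i+1}\qquad(2\le i\le k).$$

Let $\omega\in[0,1]$ be the elapsed fraction of the current shift period, so that $\theta\omega'=2\cosh\theta-2$. Put

$$\eta=\frac1{e^M-1},\qquad\varepsilon=\frac{m\eta\,(e^{2\theta}-1)}{r},$$

and define

$$z_0=\varepsilon\sigma,\qquad z_1=z_0+\varepsilon,\qquad z_i=z_1+\eta\big(e^{\theta(i-1+\omega)}-1\big)\quad(2\le i\le k+1).$$

This is a supersolution between shifts:

- For $i=0$, we have $z_0'=z_1-z_0$.
- For $i=1$, the right-hand side is at most $-r\varepsilon/m+\eta(e^{2\theta}-1)=0\le z_1'$.
- For $2\le i\le k$, the second difference of $z$ is at most $\eta(2\cosh\theta-2)e^{\theta(i-1+\omega)}\le z_i'$.

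At the boundary, $z_{k+1}\ge1\ge y_{k+1}$.

A shift preserves the inequalities $y_i\le z_i$, since $z_i$ at $\omega=1$ is at most $z_{i+1}$ at $\omega=0$. These inequalities hold initially, so the comparison principle gives

$$y_0\le\varepsilon\sigma=\frac{(2k+9m)(e^{2\theta}-1)\,\eta\,c}{r}\le\frac{7M\eta\,c}{r}\le\frac{7f(M)\,c}{r}.$$

The last step uses $1+M\le e^M$. By symmetry, the state of $X_0'$ is at least $1-7f(M)c/r$. ∎

### 3.3 The series test

**Theorem 2.** *Let Assumption 1 hold, and fix a schedule.*

*(a) Suppose that $\kappa_n\le\overline\kappa_n$ for all large $n$, where $\overline\kappa_n$ is a nondecreasing sequence of nonnegative numbers with $\sum_nf(\overline\kappa_n)/n=\infty$. Then every conforming network reaches consensus.*

*(b) Suppose that $\kappa_n\ge\underline\kappa_n$ for all large $n$, where $\underline\kappa_n$ is a nondecreasing sequence of nonnegative numbers with $\sum_nf(\underline\kappa_n)/n<\infty$. Then some conforming network with undirected graphs and no impulses does not reach consensus.*

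*In particular, suppose that $\kappa_n$ eventually stays within a bounded distance of a nondecreasing sequence. Then every conforming network reaches consensus if and only if*

$$\sum_{n:\,C(t_n)>0}\frac{(1+\kappa_n)e^{-\kappa_n}}{n}=\infty . \tag{10}$$

**Proof of Theorem 2.** *(a)* First consider a scalar network, started at any time.

Suppose that $\liminf\kappa_n<\mu<\infty$. Then $C(t_n)\ge n/(4\mu)$ along a subsequence. Theorem 1 with $M=2\mu+1$ gives

$$8\mu\big(C(t_n)-C(s)\big)D(t_n)^p\le nD(s)^p .$$

Passing to the limit along the subsequence yields $D(\infty)^p\le D(s)^p/2$ for every $s$. Hence $D(\infty)=0$.

Now suppose that $\kappa_n\to\infty$, and that $D$ never vanishes. For each large integer $\mu$, the indices with $\mu-1<\overline\kappa_n\le\mu$ form a finite block. If the block is nonempty, write it as $n_1\le n\le n_2$. On it $1\le\kappa_n\le\mu$. Therefore $P\le4\mu C$ on $[t_{n_1},t_{n_2+1})$, and

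$$C(t_{n_1})\le\frac{n_1}{4},\qquad C(t_{n_2+1})\ge\frac{n_2}{4\mu}.$$

Lemma 2 gives

$$\ell_\mu:=\ln\frac{D(t_{n_1})}{D(t_{n_2+1})}\ge\frac{f(\mu+2)}2\Big(\ln\frac{n_2}{n_1}-\ln(\mu^2+\mu)\Big).$$

It follows that

$$\sum_{n=n_1}^{n_2}\frac{f(\overline\kappa_n)}n\le e^3f(\mu+2)\Big(1+\ln\frac{n_2}{n_1}\Big)\le2e^3\ell_\mu+e^3f(\mu+2)\big(1+\ln(\mu^2+\mu)\big).$$

The last term is summable in $\mu$, while the left-hand sides have an infinite sum. Hence $\sum\ell_\mu=\infty$, and $D(t)\to0$.

For a general network, apply this to each coordinate of $e^{-St}\xi_i$. The disagreement of the impulse-free part tends to zero, and so does that of the response to each $\Phi_n$. The latter is also bounded by a fixed multiple of $\|\Phi_n\|$. Since disagreement is subadditive, dominated convergence proves (a).

*(b)* It suffices to construct a scalar network, because we can then take $\xi_i=x_ie^{St}v$ with $v\ne0$.

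Assign the agents alternately to two reservoirs, whose initial states are $0$ and $1$. Each newcomer copies its reservoir. Begin with the complete graph of common weight $2/(N(t)\bar R(t))$. Its resistance is $\bar R(t)$, and the reservoir states differ by $e^{-2C(t)}$. If $C$ is bounded, this already proves (b).

Assume therefore that $C(t)\to\infty$. Convergence of the series implies

$$\underline\kappa_n\to\infty,\qquad\sum_jf(\underline\kappa_{2^j})<\infty .$$

Let $j$ be large, let $C(t)\ge2^j$, and put $n=P(t)+1$. Then $C(t_n)\ge C(t)\ge2^j$, so $n$ is large and $\kappa_n\ge1$. Thus $n=4\kappa_nC(t_n)\ge2^j$, and

$$P(t)+1\ge4\underline\kappa_{2^j}\,C(t). \tag{11}$$

Fix a large $j_0$, and keep the complete graph until $C$ reaches $2^{j_0}$. For each $j\ge j_0$, run Procedure 1 while $C$ increases from $2^j$ to $2^{j+1}$, with

$$M_j=\min(\underline\kappa_{2^j},j)-1,\qquad m=1,\qquad k_j=10j^2,\qquad a(t)=\frac{2k_j+9}{\bar R(t)} .$$

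Then $R_*=\bar R$, the sequence $M_j$ is nondecreasing, and $\sum_jf(M_j)<\infty$.

Consider a time $t$ in run $j$. By (11), each reservoir has received at least $2\underline\kappa_{2^j}C(t)-1$ agents. By (8), it has been asked for at most $10j^3+(2M_j+\frac14)C(t)$. For large $j_0$, it therefore contains at least

$$\tfrac74C(t)-1-10j^3\ge2^j$$

agents.

Lemma 3 now applies with $r=2^j$ and $c\le2^j$. The network conforms to the schedule, and run $j$ multiplies the difference between the reservoir states by at least $1-14f(M_j)$. For large $j_0$ the infinite product of these factors is positive, so consensus fails.

Finally, suppose that $|\kappa_n-\kappa_n^*|\le K$ for large $n$, with $\kappa_n^*$ nondecreasing. Apply (a) with $\kappa_n^*+K$ and (b) with $\max(\kappa_n^*-K,0)$. These replacements change $f(\kappa_n)$ by bounded factors, which proves the last assertion. ∎

**Remark 3.** In form, (10) resembles Petrovsky's boundary regularity test for the heat equation [20], which also has an iterated-logarithm threshold. Necessity is meant over the whole class of conforming networks. A particular network can reach consensus even when the series converges.

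## 4 Application to open MASs with a constant arrival rate

### 4.1 Unbounded size

Theorem 2(b) used time-varying weights. At a constant arrival rate, thick layers make this unnecessary.

**Theorem 3.** *Let Assumption 1 hold, let $\lambda>0$, and let $\bar R:[0,\infty)\to(0,\infty)$ be nondecreasing. Let $\mathcal N$ be the class of networks with $R(\mathcal G(t))\le\bar R(t)$ and $\sup_t(P(t)-\lambda t)<\infty$.*

*(a) Every network in $\mathcal N$ reaches consensus if and only if*

$$\int_1^\infty f\Big(\frac{\lambda\bar R(t)}4\Big)\frac{dt}t=\infty . \tag{12}$$

*(b) Let $\bar R$ be constant and $\kappa=\lambda\bar R/4$. Every impulse-free network in $\mathcal N$ satisfies $D(t)=O(t^{-f(\kappa)/15})$. If $\kappa\ge1$, then some impulse-free network in $\mathcal N$ satisfies $\inf_{t\ge1}t^{200f(\kappa)}D(t)>0$.*

*For any prescribed $\varrho>0$, the counterexample in (a) and the slow network in (b) can be chosen with connected undirected graphs, weights in $\{0,\varrho\}$, and one arrival every $1/\lambda$ time units.*

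**Proof of Theorem 3.** *Convergence.* Let $P(t)\le P_0+\lambda t$, and use the actual resistances as the schedule. For large $n$, put $s=(n-P_0)/\lambda\le t_n$. Since $C(s)\ge s/\bar R(s)$,

$$\kappa_n\le\frac{P_0+\lambda s}{4C(s)}\le\frac{\lambda\bar R(n/\lambda)}4+O(1).$$

Under (12), Theorem 2(a) applies.

For (b), note that $2e^2<15$. We can therefore choose $\mu>\kappa$ with $f(\mu+2)/2\ge f(\kappa)/15$. With the schedule $C(t)=t/\bar R$, we have $P\le4\mu C$ for all large $t$. Lemma 2 gives the stated decay.

*Slow networks.* Suppose either that the integral in (12) converges, or that $\bar R$ is constant with $\kappa\ge1$. Start with at least $\max(2,2/(\varrho\bar R(0)))$ agents, and add one every $1/\lambda$ time units. Assign them alternately to two reservoirs with different states. By time $t$, each reservoir has received at least $\lambda t/2$ agents.

Let $\tau_j=1.001^j$. Use the complete graph with weight $\varrho$ until time $\tau_{j_0}$, where $j_0$ is large. For $j\ge j_0$, run Procedure 1 on $[\tau_j,\tau_{j+1})$ with $a=\varrho$ and

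$$R_j=\min\{\bar R(\tau_j),4j/\lambda\},\qquad M_j=\frac{\lambda R_j}4-\frac12,\qquad m_j=j^3 .$$

Take $k_j$ to be the largest integer for which $R_*\le R_j$.

For large $j$ we have $4/\lambda\le R_j\le4j/\lambda$. Hence $R_*=R_j-O(j^{-6})$, and $k_j$ lies between constant multiples of $j^6$ and $j^7$. In particular, $k_j\ge10m_j(1+M_j)^2$.

By (8), the shifts draw agents from each reservoir at a rate of at most

$$\frac{\lambda R_j/2-3/4}{R_*}\le\frac\lambda2-\frac1{2R_j}$$

per unit time. Since $R_j$ is nondecreasing, each reservoir contains at least

$$\frac t{2R_j}-O(j^{11})\ge r_j:=\frac{\tau_j}{4R_j}\ge m_j$$

agents during run $j$.

In this run $c\le0.002\,\tau_j/R_j$. By (9), the difference between the reservoir states is multiplied by at least

$$1-0.112f(M_j)\ge e^{-0.119f(M_j)} .$$

If the integral converges, then $\sum_jf(M_j)<\infty$, and consensus fails. If $\bar R$ is constant, then $f(M_j)\le e^{1/2}f(\kappa)$. The lower bound in (b) follows because $0.119\,e^{1/2}/\ln1.001<200$. ∎

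**Remark 4.** When the size is unrestricted, a bounded resistance gives only polynomial convergence in the worst case. If $S$ has an eigenvalue with positive real part and $\kappa\ge1$, the slow scalar network in (b) yields a diverging one through $\xi_i=x_ie^{St}v$. Thus Theorem 3 cannot be extended to exponentially unstable agents.

### 4.2 Bounded size, unstable agents and non-vanishing impulses

**Theorem 4.** *Suppose that $N(t)\le\bar N$, that $R(\mathcal G(t))\le\bar R<\infty$, and that*

$$P(t)-P(s)\le\hat N+\lambda(t-s)\qquad\text{for all }0\le s\le t .$$

*Put $\kappa=\lambda\bar R/4$ and $\Gamma=f(\kappa)/\big(4(\bar N+\hat N)\bar R\big)$. If $\|e^{St}\|\le Ke^{\alpha t}$ for $t\ge0$, with $\alpha<\Gamma$, and $\|\Phi_n\|\le\bar\Phi$ for all $n$, then*

$$D(t)\le2Ke^{-(\Gamma-\alpha)t}D(0)+2K\bar\Phi\Big(\hat N+\frac\lambda{\Gamma-\alpha}\Big).$$

**Proof of Theorem 4.** For a scalar network, take $M=\kappa+2$ and $g=D^p$. By (4) and (7),

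$$\Big(\lambda+\frac4{\bar R}\Big)\int_s^tg\le(\bar N+\hat N)g(s)+\lambda\int_s^tg .$$

Hence

$$W(s):=\int_s^\infty g\le Tg(s),\qquad T=\frac{(\bar N+\hat N)\bar R}4 . \tag{13}$$

Thus $W'\le-W/T$ almost everywhere. For $t\ge s+T$, monotonicity of $g$ gives

$$Tg(t)\le W(t-T)\le Te^{1-(t-s)/T}g(s).$$

The resulting bound on $g(t)$ is trivial for $s\le t<s+T$. Since $p\ge2$ and $1/(pT)\ge\Gamma$, we obtain

$$D(t)\le2e^{-\Gamma(t-s)}D(s). \tag{14}$$

For an impulse-free vector network, apply (14) to $\tau\mapsto v^Te^{S(t-\tau)}\xi_i(\tau)$ for every unit vector $v$. This gives

$$D(t)\le2Ke^{-(\Gamma-\alpha)(t-s)}D(s).$$

Superposition completes the proof, because the arrival bound implies

$$\sum_{0<t_n\le t}e^{-(\Gamma-\alpha)(t-t_n)}\le\hat N+\frac{\lambda}{\Gamma-\alpha}. \qquad ∎$$

**Remark 5.** Consider integrators on paths with $N$ agents and gain $\varrho$. Each mode decays at a rate of order $\varrho/N^2$, so the conditions of [1] call for dwell times of order at least $N^2/\varrho$. Theorem 4 gives consensus under every ADT. For $\hat N=O(N)$, its rate keeps the order $\varrho/N^2$ down to dwell times of order $N/\varrho$.

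### 4.3 The slowdown on an arbitrary graph

The layered graphs above were designed to be slow. We now show that a large resistance alone permits an exponential slowdown.

Fix a connected undirected graph $G$ with $N$ vertices and nonzero weights at least $\varrho$. Consider random scalar networks with a deterministic initial state and $D(0)>0$, whose weighted graph is always isomorphic to $G$. The arrival times form a Poisson process of rate $\lambda$, and no decision may depend on its future. Let $\mathcal T(G,\lambda)$ be the supremum, over these networks, of $\inf\{t:\mathbb ED(t)\le D(0)/2\}$.

**Theorem 5.** *With $\kappa=\lambda R(G)/4$,*

$$\tfrac12\exp\Big[\Big(1-\frac\lambda{4\varrho}\Big)\kappa\Big]-2\ \le\ \lambda\,\mathcal T(G,\lambda)\ \le\ 24Ne^{\kappa}.$$

**Proof of Theorem 5.** Write $R=R(G)$.

*Upper bound.* Take expectations in (4), with $M=\kappa+2$. Since $D(t_n)\le D(t_n^-)$, the Poisson compensation formula bounds the expected sum by $\lambda\int_s^t\mathbb ED^p$. Thus (13) holds for $g=\mathbb ED^p$, with $\hat N=0$. The argument leading to (14), together with Jensen's inequality, gives

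$$\mathbb ED(t)\le2e^{-f(\kappa)t/(4NR)}D(0).$$

Hence $\lambda\mathcal T\le16(\ln4)N\kappa/f(\kappa)\le24Ne^\kappa$.

*Lower bound.* Choose vertices $u_-,u_+$ at resistance $R$. Let $h$ be the potential of a unit current between them, with $h_{u_-}=0$ and $h_{u_+}=R$. The current across each level cut is 1, so $|h_i-h_j|\le1/\varrho$ on every edge. Put

$$\nu=\frac\lambda2,\qquad\beta=\varrho\ln\Big(1+\frac\nu\varrho\Big),\qquad y_i=e^{\beta(h_i-R/2)},\qquad\eta=e^{-\beta R/2},$$

and let $U=\{i:h_i<R/2\}$ and $\chi=-Ly$.

By convexity of the exponential, $\chi_i\ge-\beta y_i(Lh)_i\ge0$ on $U$. Also, $e^{\beta\delta}-1\le\nu\delta$ for $0\le\delta\le1/\varrho$. For a nonempty $A\subseteq U$ with $s=\max_Ay_i$, it follows that

$$\sum_{i\in A}\chi_i\le\sum_{y_i\le s}\chi_i=\sum_{y_i\le s<y_j}a_{ij}(y_j-y_i)\le\nu s\sum_{y_i\le s<y_j}a_{ij}(h_j-h_i)=\nu s .$$

Let $u^*$ maximize $y$ on $U$, and let $\tilde y$ be $y|_U$ with its entry at $u^*$ replaced by $0$. The last display gives

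$$\sum_{i\in A}(y_i-\chi_i/\nu)\ \ge\ \sum_{i\in A}y_i-s\ \ge\ \text{the sum of the }|A|\text{ smallest entries of }\tilde y . \tag{15}$$

Consequently, there is a random permutation $\pi$ of $U$ such that

$$\mathbb E[\pi\tilde y]\le y-\chi/\nu\qquad\text{on }U . \tag{16}$$

This is a standard fact about weak majorization [21]. If it failed, a nonnegative linear functional would be larger at every permutation of $\tilde y$ than at $y-\chi/\nu$. That functional is a nonnegative combination of indicators of nested sets. Placing the smallest entries of $\tilde y$ on those sets then contradicts (15).

At the times of a Poisson process of rate $\nu$, perform the following move. Replace the agent at $u^*$ by a newcomer that copies the agent at $u_-$. Then permute the agents on $U$ by an independent copy of $\pi$. Independently, perform the analogous moves on $\{h>R/2\}$, with $R-h$ in place of $h$. Start with state $0$ on $U$ and state $1$ elsewhere.

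The mean state $\bar x$, indexed by the vertices of $G$, obeys

$$\dot{\bar x}=-L\bar x+\nu(Q_--I)\bar x+\nu(Q_+-I)\bar x ,$$

where $Q_\pm$ are the row-stochastic mean matrices of the two moves. The rows of $Q_+-I$ indexed by $U$ vanish. By (16), $Q_-y\le y-\chi/\nu+\eta$ on $U$.

It follows that $y+\nu\eta t$ is a supersolution on $U$. Outside $U$ it is at least $1$, and hence at least $\bar x$. The comparison principle gives $\bar x_{u_-}\le\eta(1+\nu t)$. Symmetrically, $1-\bar x_{u_+}\le\eta(1+\nu t)$. Thus

$$\mathbb ED(t)\ge1-(2+\lambda t)\eta .$$

Finally, $\ln(1+x)\ge x-x^2/2$ gives $\beta R/2\ge(1-\lambda/(4\varrho))\kappa$. ∎

**Remark 6.** Along any sequence of graphs and rates with $\lambda/\varrho\to0$ and $\lambda R(G)/\ln N\to\infty$, Theorem 5 yields $\ln(\lambda\mathcal T)\sim\lambda R(G)/4$. In this regime, the resistance is the only feature of the graph that affects the leading exponent.

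### 4.4 Examples

**The critical growth of the resistance.** For large $t$, let

$$\bar R(t)=\frac{4}{\lambda}\big(A\ln\ln t+B\ln\ln\ln t\big),\qquad A>0 .$$

The integrand in (12) is comparable to $1/\big(t(\ln t)^A(\ln\ln t)^{B-1}\big)$. Consensus is therefore guaranteed exactly when $A<1$, or when $A=1$ and $B\le2$. In particular, a resistance bound proportional to $\ln t$ is insufficient at every positive arrival rate.

**Bottlenecks of growing size.** An undirected graph with weights $\varrho$ and hop diameter $\Delta$ has resistance at most $\Delta/\varrho$. Two cliques joined by a single edge thus have resistance at most $3/\varrho$, although their algebraic connectivity tends to zero as they grow. Such graphs have no uniform contraction rate. Theorem 3 nevertheless gives consensus at every constant arrival rate.

**Balance cannot be omitted.** Take two symmetric halves with unit weights. In each half there is a group $X$ of at least $t$ agents, each of which listens only to an agent $u$. Agent $u$ listens to all of $X$ and to an agent $u'$. Agent $u'$ listens to all of $X$ and to one member of the opposite group. Newcomers copy their group and join it, at total rate $2$.

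This digraph is strongly connected, and its underlying undirected graph has bounded resistance. Start at $t=16$ with the two halves at $0$ and $1$. With $z=1/4-4/t$, the functions

$$z,\qquad z+4/t^2,\qquad z+2/t$$

form a supersolution for $X$, $u$ and $u'$ in the lower half. Indeed, $\dot z=4/t^2$ matches the equation for $X$. For $u$ and $u'$, the proposed functions increase while their right-hand sides are negative. The lower group therefore stays below $1/4$, and by symmetry $D(t)\ge1/2$ forever.

## 5 Conclusion

We have studied open MASs on balanced digraphs, with no bound on their size and with newcomers initialized in the convex hull up to summable errors. For integrator or oscillator agents and essentially monotone loads, guaranteed consensus is decided by one series in the arrival times and the effective resistance. The inequality behind this test also gives the order of the worst-case decay exponent when $\lambda\bar R\ge4$, and explicit bounds for networks of bounded size.

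Three questions remain. The test does not settle every strongly oscillating load sequence. It gives no credit to graphs that are only jointly connected. Finally, the last example shows that unbalanced digraphs need a quantity other than the resistance of the underlying undirected graph.
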